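# A Short Proof of the Mean Squared Error Bound for Linear Space-Invariant Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the error bound of Naumer and Kamalabadi for linear space-invariant dynamics on a periodic grid of $N$ points, driven by white Gaussian noise. For $M\ge6$ timesteps, spectral radius $\rho<1$, and any initial state independent of the noise, the maximum likelihood estimator given the initial state has mean squared error per parameter at most $N^{-1}M^{-1}+O(N^{-1}M^{-2})$, with an explicit remainder. The proof consists of one volume comparison and one second derivative. A brief further argument makes the constant in the remainder absolute and extends the bound to $\rho\le1$.**

***Index Terms*—Space-invariant, system identification, autoregressive processes, mean squared error.**

## I. Introduction

When the same interaction governs every point of a spatial grid, each timestep supplies many observations of it, and the dynamics can be learned from a short record. Naumer and Kamalabadi [1, Theorem 5.1] quantified this effect for stable linear space-invariant (LSI) systems with periodic boundary conditions and i.i.d. Gaussian noise. With $N$ grid points and $M$ timesteps, their maximum likelihood (ML) estimator has mean squared error (MSE) per parameter at most $N^{-1}M^{-1}+O(N^{-1}M^{-2})$.

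At each spatial frequency, the estimator is the least squares estimator of a first-order autoregressive (AR(1)) coefficient. The difficulty is that it is a ratio of dependent random variables. Following [2], [3], the analysis in [1] computes fourth-order moments and expands the ratio in a Taylor series, once for the bias and once for the variance. It takes six lemmas, and the order of the expansion error is quoted from earlier work.

Other approaches to this ratio are available. For real processes, series expansions and exact integrals for its moments have been derived from the joint moment generating function of the numerator and denominator [4]–[6]. Martingale methods give short proofs of tail bounds [7], [8], but integrating these bounds loses a constant factor in the leading term. For general stable systems, Zhou and Tu [9] match the optimal rate in expected squared Frobenius error up to constant factors, using a second-order decomposition with concentration and small-ball estimates.

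In this work, we prove the bound of [1] without expanding the ratio, computing its bias, or showing that its denominator concentrates. We start from two known ideas and prove what we need of each. First, differentiating the likelihood expresses the MSE through the denominator alone, as in the formula of Liptser and Shiryaev for diffusion processes [10, Ch. 17]. Second, the denominator can be compared with a chi-square variable, as Bercu and Touati did for Laplace transforms [7, (D.4)]. The simplification comes from observing that the derivative in the first step need not be evaluated. With the noise held fixed, the Cauchy–Schwarz inequality bounds it by a term that the second step shows to be $O(M^{-2})$.

Sections II and III recall the model and the Fourier reduction of [1], and Section IV contains the complete proof. Section V strengthens the result by removing the dependence of the remainder on the system. We end with two examples.

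## II. System Model

The state is a real array on a periodic grid $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ with $N$ points. It evolves by

$$\mathbf x_{i+1}=\mathbf f*\mathbf x_i+\mathbf u_i,\qquad 0\le i<M, \tag{1}$$

where $*$ denotes circular convolution, $\mathbf f\in\mathbb R^N$ is the unknown kernel, and the $\mathbf u_i\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent with $\sigma>0$. We observe $\mathbf x_0,\dots,\mathbf x_M$ and assume $M\ge6$ throughout.

The initial state may have any distribution, provided it is independent of $\mathbf u_0,\dots,\mathbf u_{M-1}$. This covers both settings of [1]: a system in steady state, and a system started from a separate noise sample.

Capital letters denote unnormalized discrete Fourier transforms, so that $F(\mathbf\Omega)=\sum_{\mathbf s}\mathbf f(\mathbf s)e^{-\mathrm j\mathbf\Omega\cdot\mathbf s}$ with $\mathrm j=\sqrt{-1}$. The spectral radius is $\rho=\max_{\mathbf\Omega}|F(\mathbf\Omega)|$, and the system is stable if $\rho<1$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

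## III. LSI ML Estimator

Given $\mathbf x_0$, maximizing the likelihood means minimizing $\sum_i\|\mathbf x_{i+1}-\mathbf f*\mathbf x_i\|^2$. Parseval's theorem separates the frequencies and gives the estimator of [1],

$$\hat F(\mathbf\Omega)=\frac{\sum_{i=0}^{M-1}X_{i+1}(\mathbf\Omega)X_i^*(\mathbf\Omega)}{\sum_{i=0}^{M-1}|X_i(\mathbf\Omega)|^2}. \tag{2}$$

It is conjugate symmetric, and so defines a real kernel $\hat{\mathbf f}$. As in [1], we use (2) in steady state as well, and we measure its error by

$$\mathrm{MSE}=\frac1N\,\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2=\frac1{N^2}\sum_{\mathbf\Omega}\mathbb E|\hat F(\mathbf\Omega)-F(\mathbf\Omega)|^2. \tag{3}$$

At each frequency, (1) becomes the scalar recursion $X_{i+1}=FX_i+U_i$, with $\mathbb E|U_i|^2=N\sigma^2$. If $\mathbf\Omega\equiv-\mathbf\Omega$ modulo $2\pi$, the recursion is real. Otherwise, $\mathbb E[U_i^2]=\sigma^2\sum_{\mathbf s}e^{-2\mathrm j\mathbf\Omega\cdot\mathbf s}=0$, so the real and imaginary parts of $U_i$ are independent with equal variance. Rescaling a frequency leaves (2) unchanged, so in both cases we may give each real component of the noise unit variance.

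## IV. Properties

We prove two lemmas for a single frequency, treating the real and complex cases together, and then sum over frequencies.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, of real dimension $\beta=1$ or $2$. A *standard AR(1) process* is a sequence

$$x_{i+1}=fx_i+u_i,\qquad f,x_i\in\mathbb K,$$

in which the $u_i$ are standard Gaussian vectors in $\mathbb K\cong\mathbb R^\beta$, independent of each other and of $x_0$. Put $\mathbf z=(x_0,\dots,x_{M-1})^\top$ and $V=\|\mathbf z\|^2$. The estimator (2) satisfies

$$\hat f-f=\frac1V\sum_{i=0}^{M-1}u_ix_i^*. \tag{4}$$

In the proofs of both lemmas, we condition on $x_0$ and treat it as a constant.

**Lemma 4.1:** For a standard AR(1) process,

$$\beta\,\mathbb E[V^{-1}]\le\frac1{M-3},\qquad \beta\,\mathbb E[V^{-2}]\le\frac1{(M-3)(M-5)}.$$

*Proof:* Let $n=\beta(M-1)$. The map $(u_0,\dots,u_{M-2})\mapsto(x_1,\dots,x_{M-1})$ is affine and triangular with unit diagonal, so it preserves volume in $\mathbb R^n$. The set of noise vectors with $V\le t$ therefore has volume at most that of the centered ball of radius $\sqrt t$. The Gaussian density is larger at every point inside this ball than at any point outside it, so

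$$\mathbb P(V\le t)\le\mathbb P(\chi_n^2\le t)\qquad\text{for all }t>0.$$

Hence $V>0$ almost surely, and its first two inverse moments are at most those of $\chi^2_n$, namely $1/(n-2)$ and $1/((n-2)(n-4))$. Finally, $n-2\ge\beta(M-3)$ and $n-4\ge M-5$. ∎

Let $\mathbf D$ be the delay $(a_0,\dots,a_{M-1})\mapsto(0,a_0,\dots,a_{M-2})$. Since $\mathbf D^M=0$ and $\|\mathbf D\|=1$, the matrix $\mathbf L=(\mathbf I-f\mathbf D)^{-1}\mathbf D=\sum_{k<M}f^k\mathbf D^{k+1}$ is nilpotent, and

$$\|\mathbf L\|\le\sum_{k=0}^{M-1}|f|^k. \tag{5}$$

**Lemma 4.2:** For a standard AR(1) process,

$$\mathbb E|\hat f-f|^2\le\beta\,\mathbb E[V^{-1}]+28\,\beta\,\|\mathbf L\|^2\,\mathbb E[V^{-2}].$$

*Proof:* Fix $\varepsilon>0$ and $\theta\in\mathbb K$ with $|\theta|=1$. For real $h$, let $\mathbf z_h$ be the trajectory generated by the same $x_0$ and the same noise, with coefficient $f+h\theta$. Set

$$W_h=\varepsilon+\|\mathbf z_h\|^2,\qquad W=W_0,\qquad G(h)=\mathbb E[W_h^{-2}].$$

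We compute $G''(0)$ in two ways.

First, we vary the density. The density of $(x_1,\dots,x_M)$ under the coefficient $f+h\theta$ is $(2\pi)^{-\beta M/2}\exp\left(-\frac12\sum_i|x_{i+1}-fx_i-h\theta x_i|^2\right)$. By (4), its ratio to the density at $h=0$ is $e^{hZ-h^2V/2}$, where $Z=V\,\mathrm{Re}[\theta^*(\hat f-f)]$. Thus

$$G(h)=\mathbb E\left[\frac{e^{hZ-h^2V/2}}{W^2}\right],\qquad G''(0)=\mathbb E\left[\frac{Z^2-V}{W^2}\right]. \tag{6}$$

Differentiation under the integral is valid because the bounded function $W^{-2}$ is integrated against a nondegenerate Gaussian density whose mean and covariance are smooth in $h$.

Second, we vary the trajectory. Subtracting the two recursions gives $(\mathbf I-f\mathbf D)(\mathbf z_h-\mathbf z)=h\theta\mathbf D\mathbf z_h$. With $\mathbf A=\theta\mathbf L$, this reads $\mathbf z_h=\mathbf z+h\mathbf A\mathbf z_h$, and so

$$\mathbf z_h=\mathbf z+h\mathbf A\mathbf z+h^2\mathbf A^2\mathbf z+\cdots,$$

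a finite sum. Write $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}\sum_ia_ib_i^*$. At $h=0$ we have $W'=2\langle\mathbf z,\mathbf A\mathbf z\rangle$ and $W''=2\|\mathbf A\mathbf z\|^2+4\langle\mathbf z,\mathbf A^2\mathbf z\rangle$. By the Cauchy–Schwarz inequality and $\|\mathbf z\|^2\le W$,

$$\begin{aligned}(W^{-2})''&=\frac{24\langle\mathbf z,\mathbf A\mathbf z\rangle^2}{W^4}-\frac{4\|\mathbf A\mathbf z\|^2+8\langle\mathbf z,\mathbf A^2\mathbf z\rangle}{W^3}\\&\le\frac{20\|\mathbf A\mathbf z\|^2+8\|\mathbf z\|\,\|\mathbf A^2\mathbf z\|}{W^3}\le\frac{28\|\mathbf L\|^2}{W^2}.\end{aligned} \tag{7}$$

We may again differentiate under the expectation, because $W_h$ is a polynomial in $h$ and the Gaussian noise, and $W_h\ge\varepsilon$. Combining (6) and (7) with $W\ge V$ gives

$$\mathbb E\left[\frac{Z^2}{(\varepsilon+V)^2}\right]\le\mathbb E[V^{-1}]+28\|\mathbf L\|^2\,\mathbb E[V^{-2}].$$

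As $\varepsilon\downarrow0$, the left side increases to $\mathbb E\big[(\mathrm{Re}[\theta^*(\hat f-f)])^2\big]$. Take $\theta=1$ if $\mathbb K=\mathbb R$, and add the inequalities for $\theta=1$ and $\theta=\mathrm j$ if $\mathbb K=\mathbb C$. ∎

The two lemmas give the main theorem of [1] with an explicit remainder.

**Theorem 4.1:** For a stable system (1), with $M\ge6$ and any initial state independent of the noise, the estimator (2) satisfies

$$\mathrm{MSE}\le\frac1N\left[\frac1{M-3}+\frac{28}{(1-\rho)^2(M-3)(M-5)}\right].$$

The right side is $N^{-1}M^{-1}+O(N^{-1}M^{-2})$, with a constant depending only on $\rho$.

*Proof:* After rescaling, each frequency is a standard AR(1) process with $|f|\le\rho$, so $\|\mathbf L\|\le1/(1-\rho)$ by (5). By Lemmas 4.1 and 4.2, each of the $N$ expectations in (3) is at most the expression in brackets. ∎

## V. Uniform Bound

Refining the grid may push $\rho$ toward one, so it is useful to remove $\rho$ from the remainder. This is possible because a long memory, which makes $\|\mathbf L\|$ large, also makes $V$ large. We show this by applying Lemma 4.1 to subsampled processes. Bounding an inverse moment by convexity over partial sums is a standard device in the literature on such moments (see, e.g., [11]). The use of noise accumulated over several steps is in the spirit of [12].

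**Lemma 5.1:** For a standard AR(1) process with $|f|\le1$, and $\ell=\lfloor M/6\rfloor$,

$$\beta\,\|\mathbf L\|^2\,\mathbb E[V^{-2}]\le\frac{M^2}{3\ell^4}.$$

*Proof:* Let $\tau=\sum_{k=0}^{\ell-1}|f|^{2k}$. Since $x_{i+\ell}=f^\ell x_i+\sum_{k=0}^{\ell-1}f^ku_{i+\ell-1-k}$, for each $0\le a<\ell$ the variables $x_{a+m\ell}/\sqrt\tau$, $0\le m\le5$, are the first six values of a standard AR(1) process with coefficient $f^\ell$. Put $V_a=\sum_{m=0}^5|x_{a+m\ell}|^2$. Lemma 4.1 with $M=6$ gives $\beta\,\mathbb E[V_a^{-2}]\le1/(3\tau^2)$. Because $V\ge\sum_aV_a$, convexity gives $V^{-2}\le\ell^{-3}\sum_aV_a^{-2}$. Hence

$$\beta\,\mathbb E[V^{-2}]\le\frac1{3\ell^2\tau^2}. \tag{8}$$

The sequence $|f|^k$ is nonincreasing and $2\ell\le M$, so (5) gives

$$\|\mathbf L\|\le\frac M{2\ell}\sum_{k=0}^{2\ell-1}|f|^k=\frac{M(1+|f|)\tau}{2\ell}\le\frac{M\tau}\ell. \tag{9}$$

Multiplying (8) by the square of (9) cancels $\tau$ and proves the claim. ∎

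**Theorem 5.1:** For a system (1) with $\rho\le1$, $M\ge6$, and any initial state independent of the noise, the estimator (2) satisfies

$$\mathrm{MSE}\le\frac1N\left[\frac1{M-3}+\frac{10M^2}{\lfloor M/6\rfloor^4}\right].$$

The right side is $N^{-1}M^{-1}+O(N^{-1}M^{-2})$, with an absolute constant.

*Proof:* In Lemma 4.2, bound the first term by Lemma 4.1 and the second by Lemma 5.1, using $28/3<10$. Then sum over frequencies in (3). The last assertion follows from $\lfloor M/6\rfloor\ge M/11$. ∎

The absolute constant is large, and Theorem 4.1 is numerically better when $\rho$ is well below one.

## VI. Examples

The simulations in [1] use the diffusion kernel $[\alpha,1-2\alpha,\alpha]$ with $0\le\alpha\le1/2$. Its transform is $F(\Omega)=1-2\alpha+2\alpha\cos\Omega$, which lies in $[-1,1]$ and equals one at $\Omega=0$. This system has $\rho=1$ and no steady state. It is nevertheless covered by Theorem 5.1, uniformly in $\alpha$ and $N$.

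The leading constant cannot be lowered in general. Take $N=1$ and $f=0$ in steady state, so that $x_0,\dots,x_M$ are independent and, after scaling, standard Gaussian. The cross terms in the square of (4) vanish in expectation by sign symmetry. Since $\mathbf z/\|\mathbf z\|$ is uniform on the sphere and $V\sim\chi^2_M$,

$$\mathrm{MSE}=\sum_{i=0}^{M-1}\mathbb E\left[\frac{x_i^2x_{i+1}^2}{V^2}\right]=\frac{M-1}{M(M+2)}+\frac1{M(M-2)}=\frac1M+O(M^{-2}).$$

## VII. Conclusion

For stable periodic LSI systems with white Gaussian noise, the MSE bound of [1] reduces to two inverse moments of the energy observed at each frequency. A single volume comparison controls both. Applying the same comparison to subsampled trajectories gives one bound for all such systems with spectral radius at most one.
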